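# Halving the duality gap in semidefinite programming: P-hardness and conditional optimality of the exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Path-following interior point methods halve the duality gap of a semidefinite program (SDP) with $n\times n$ matrices in $O(\sqrt n)$ iterations from a central point. We ask whether other paths or search directions can lower the exponent. For every $\delta>0$, we translate a Boolean computation with $t$ steps on $s$ bits, in polylogarithmic parallel time, into an SDP of order $n\le s^{O(1)}t^{2+\delta}$. The pair $(I,I)$ lies on its central path, and any feasible pair with half the initial gap reveals the result of the computation. Halving the gap is therefore P-hard, and so is following any central or off-central path from $\mu=1$ to $\mu=1/2$. Assume further, as is done for time-lock puzzles, that iterating some efficiently computable function admits no polynomial parallel speedup. Then no method whose iterations take polylogarithmic time on polynomially many processors can halve the gap in $O(n^\alpha)$ iterations with $\alpha<1/2$. The method may be randomized and may read all the data.

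## 1 Introduction

### 1.1 How many iterations does it take to follow a path?

Sim and Zhao [24] describe an interior point method (IPM) for the semidefinite linear complementarity problem (SDLCP) through its field of search directions. The integral curves of the field are the central and off-central paths. Along each of them the duality gap is proportional to the parameter $\mu$. From this viewpoint an IPM integrates an ordinary differential equation (ODE), and its complexity is the number of consecutive steps that the integration takes.

Near the central path, $O(\sqrt n)$ steps suffice to halve $\mu$ [20]. One reason for studying the paths, for instance through curvature integrals [27], is to learn whether fewer steps will do. Improvements are known when the number $m$ of constraints is small: Song and Zhang [26] obtain $\sqrt m$ in place of $\sqrt n$, up to logarithmic factors.

The familiar lower bounds restrict the way a method moves. They concern certain long-step methods [29], short steps in the barrier metric [21], or iterates that stay near a central path [2,3,10]. They leave open that a better off-central path, a higher order integrator or a randomized rule might lower the exponent for all SDPs.

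### 1.2 How can a lower bound cover all such methods?

An iteration of an IPM consists of linear algebra, which polynomially many processors can perform in polylogarithmic time. The number of iterations therefore bounds the parallel time needed to solve the problem. If a short piece of a path is made to carry out a long sequential computation, then every fast way of following the path gives a shortcut for that computation. The resulting exponent depends on how small the encoding is, as in Condon's theory of strict P-completeness [8].

Linear programming has long been known to be P-hard, also to approximate [11,23]. However, the usual encodings rely on exact inequalities such as $z\ge x+y-1$. When these are relaxed to provide an interior starting point, an error can double at every level of the circuit. The number of digits required then grows with the depth, and nothing follows about the cost of one halving of the gap. In the other direction, positive SDPs can be solved to constant accuracy in polylogarithmic parallel time [13].

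The closest earlier work is that of Kalai, Raz and Rothblum [16] and Kalai, Raz and Regev [15]. They attach an error-correcting encoding to each level of a computation, so that errors add up instead of multiplying. We borrow this idea. Their linear programs have quasi-polynomial size, which gives no polynomial lower bound on iterations. To reach the exponent $1/2$ we need matrices of almost quadratic order.

### 1.3 Main results

The study has two parts.

In the first part (Sect. 3), we construct fingerprints of $s$-bit strings, in the spirit of quantum fingerprinting [7]. Distinct strings receive unit vectors with squared inner product at most $1/q$. The new point is that this bound has a sum-of-squares certificate whose Gram matrix has order only $s^{O(1)}q^{1+\delta}$ (Theorem 3.1). The construction uses expander codes [25] and a simplified form of Ta-Shma's walks [28]. Sum-of-squares certificates for the distance of such codes were used for decoding in [14]. Here their size is what matters.

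In the second part (Sect. 4), we use one moment matrix [18] of this order for each of the $t$ steps of a computation, with $q=40t$. This gives the reduction stated in the abstract (Theorem 4.1). It has two consequences.

(a) Without any assumption, halving the duality gap from the central point $(I,I)$ is P-hard (Theorem 4.2).

(b) Under a sequentiality assumption used in cryptography (Assumption 2.1), no circuits of polynomial size and depth $O(n^\alpha)$, $\alpha<1/2$, can halve the gap (Theorem 4.3). The short-step method attains depth $\sqrt n\log^{O(1)}n$, so the exponent is then exactly $1/2$.

Statement (b) bounds the iteration count of every method whose iterations have polynomial size and polylogarithmic depth (Corollary 4.1). It places no condition on the barrier, scaling, neighborhood or step length. Both statements also apply to computing the point $\mu=1/2$ on any off-central path. We make no claim about linear programming, or about the factor $\log(1/\epsilon)$ in bounds for higher accuracy.

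### 1.4 Notations and common definitions

We write $S^n$ for the real symmetric matrices of order $n$, with $X\bullet Y=\mathrm{Tr}(XY)$ and the Frobenius norm. The relations $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite.

For a finite set $\Omega$, the space $\Re^\Omega$ carries the inner product $\langle u,u'\rangle=|\Omega|^{-1}\sum_vu(v)u'(v)$, and operators on it carry the operator norm. The all-ones vector is $\mathbf 1$, and $Ju=\langle\mathbf 1,u\rangle\mathbf 1$. Permutations $\tau_1,\dots,\tau_D$ of $\Omega$ form a *$\lambda$-expander* if the operator $(Au)(v)=D^{-1}\sum_iu(\tau_iv)$ satisfies $\|A-J\|\le\lambda$.

Circuits are Boolean with fan-in two, and their depth measures parallel time. The class NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. Other circuit families need not be uniform. Solving linear systems and computing ranks and bases, over the rationals or over $\mathbb F_2$, are in NC [6,19].

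## 2 Definition and basic properties of the gap-halving problem

In this section, we fix the class of problems, relate it to off-central paths and record the upper bound.

A *centered instance* of order $n\ge2$ is given by linearly independent integer matrices $A_1,\dots,A_m\in S^n$ with entries of absolute value at most $n$. Let $\mathcal L=\{U\in S^n: A_j\bullet U=0\text{ for all }j\}$. The associated monotone SDLCP is

$$XY=0,\qquad X\in I+\mathcal L,\qquad Y\in I+\mathcal L^\perp,\qquad X,Y\succeq0.\tag{1}$$

These are the optimality conditions of the SDP

$$\mathrm{OPT}=\min\{\mathrm{Tr}(X):X\in I+\mathcal L,\ X\succeq0\}.\tag{2}$$

A pair is *feasible* if it satisfies all conditions in (1) except possibly the first. The pair $(I,I)$ is feasible and central, with duality gap $n$. To *halve the gap* is to find a feasible pair with $X\bullet Y\le n/2$.

**Lemma 2.1** *Every feasible pair satisfies*
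$$X\bullet Y=\mathrm{Tr}(X)+\mathrm{Tr}(Y)-n,\qquad 0\le\mathrm{Tr}(X)-\mathrm{OPT}\le X\bullet Y.$$

*Proof* The identity restates $(X-I)\bullet(Y-I)=0$. The minimum in (2) is attained at some $X^*$ by compactness. Applying the identity twice gives $\mathrm{Tr}(X)-\mathrm{OPT}=X\bullet Y-X^*\bullet Y$, and $X^*\bullet Y\ge0$. □

An *off-central path* is a positive definite solution of
$$\mathrm{sym}_P(XY'+X'Y)=\frac1\mu\,\mathrm{sym}_P(XY),\qquad X'\in\mathcal L,\quad Y'\in\mathcal L^\perp,\tag{3}$$
which at $\mu=1$ is feasible with gap $n$. Here $\mathrm{sym}_P(U)$ is the symmetric part of $PUP^{-1}$. The invertible matrix $P$ depends analytically on $X,Y\succ0$ and makes $PXYP^{-1}$ symmetric, as for the HKM and NT directions. By [24, Lemma 2.1 and Theorem 2.3], the path exists for all $\mu>0$ and satisfies $X(\mu)\bullet Y(\mu)=n\mu$. The central path is included.

Our lower bounds concern the following *separation problem*: given a centered instance with
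$$\mathrm{OPT}\le0.1\,n\qquad\text{or}\qquad\mathrm{OPT}\ge0.64\,n,$$
decide which case holds.

**Lemma 2.2** *The separation problem is decided in NC from any one of the following:*

(a) *a feasible pair with gap at most $n/2$;*

(b) *a number within $n/100$ of $\mathrm{Tr}(X(1/2))$, for any off-central path;*

(c) *a number within $n/4$ of $\mathrm{OPT}$.*

*Proof* If the gap is at most $n/2$, Lemma 2.1 gives $\mathrm{Tr}(X)\le0.6n$ in the first case and $\mathrm{Tr}(X)\ge0.64n$ in the second. For (a) and (b), compare with $0.62n$. For (c), compare with $0.37n$. □

The next proposition is the classical short-step analysis [20] with rounding, cf. [9]. We include the proof to show that it holds in the model of our lower bound.

**Proposition 2.1** *The gap of a centered instance can be halved by $O(\sqrt n)$ iterations, each computed by uniform circuits of size $n^{O(1)}$ and depth $\log^{O(1)}n$.*

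*Proof* For $X\succ0$ in $I+\mathcal L$, put
$$d(X,\mu)=\min\{\|I-X^{1/2}YX^{1/2}/\mu\|:Y\in I+\mathcal L^\perp\}.$$
One rational linear system gives the unique $\Delta\in\mathcal L$ for which $Y=\mu X^{-1}(X-\Delta)X^{-1}$ lies in $I+\mathcal L^\perp$. This $Y$ attains the minimum, because its residual $Z=X^{-1/2}\Delta X^{-1/2}$ is orthogonal to $X^{1/2}\mathcal L^\perp X^{1/2}$. If $\|Z\|<1$, then $Y\succ0$. Moreover, $(X+\Delta)Y/\mu$ is similar to $I-Z^2$.

Start from $X=I$, $\mu=1$, and let $\gamma=1/(8\lceil\sqrt n\rceil)$. Suppose $d(X,\mu)\le1/4$ and $1/3<\mu\le1$. For $\mu_+=(1-\gamma)\mu>1/4$,
$$d(X,\mu_+)\le\frac{1/4+\gamma\sqrt n}{1-\gamma}\le\frac37.$$
Compute $\Delta$ and $Y$ at $(X,\mu_+)$. Then $X\bullet Y\le2n$, so $\mathrm{Tr}(Y)\le3n$.

Round the entries of $X+\Delta$ to multiples of $1/(300n^2)$ and project orthogonally onto $I+\mathcal L$. The result $X_+$ is within $1/(300n)$ of $X+\Delta$. Hence
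$$\|I-Y^{1/2}X_+Y^{1/2}/\mu_+\|\le\frac9{49}+\frac{12}{300}<\frac14.$$
It follows that $X_+\succ0$, $d(X_+,\mu_+)\le1/4$ and $X_+\bullet Y\le\frac54n\mu_+$.

After $O(\sqrt n)$ iterations we have $\mu_+\le1/3$, and $(X_+,Y)$ has gap less than $n/2$. Because of the rounding, all numbers have $n^{O(1)}$ bits. □

If P = NC, the whole of this algorithm can be replaced by one step of polylogarithmic depth. A lower bound for all parallel methods must therefore either separate these classes or rest on an assumption. We use the following one.

**Assumption 2.1** There are maps $F_k:\{0,1\}^k\to\{0,1\}^k$, $k\ge2$, with circuits of size $k^{O(1)}$, that have the following property. For no $\eta>0$ can the $T$-fold iterates $F_k^T$ be computed, for all $k$ and $T$, by circuits of size $(kT)^{O(1)}$ and depth $k^{O(1)}T^{1-\eta}$.

*Remark 2.1* This is a weak, worst-case form of the hypothesis behind time-lock puzzles [22] and iterated sequential functions [5]. One candidate is $(x,N)\mapsto(x^2\bmod N,N)$. If the assumption fails, then repeated modular squaring and every hash chain admit a polynomial parallel speedup.

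## 3 Fingerprints with small sum-of-squares certificates

In this section, all functions are real functions of $z\in\mathbb F_2^s$, where $s\ge2$. In real expressions, $z_b$ is read as $0$ or $1$. The unit vectors are $e_1,\dots,e_s$, and the characters are $\chi_h(z)=(-1)^{h\cdot z}$.

For $M\subseteq\mathbb F_2^s$, let $\mathcal F(M)$ be the span of $\{\chi_h:h\in M\}$. Let $\Sigma(M)$ be the cone of sums of squares of elements of $\mathcal F(M)$. We write
$$f\le_Mg\quad\text{if}\quad g-f\in\Sigma(M).$$
The $j$-fold sumset of $M$ is $M^{(j)}$. For a list $H$ of vectors, with repetitions allowed, $|H|$ is its length and
$$K_H=\frac1{|H|}\sum_{h\in H}\chi_h.$$
Thus $K_H(x+x')$ is the inner product of the unit vectors $(\chi_h(x))_{h\in H}$ and $(\chi_h(x'))_{h\in H}$, which are the fingerprints of $x$ and $x'$.

We use five rules.

- **(S1)** A product of elements of $\Sigma(M)$ and $\Sigma(M')$ lies in $\Sigma(M+M')$.
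- **(S2)** $\Sigma(M)$ is invariant under translations of $z$, since these only change the signs of characters.
- **(S3)** A nonnegative function of $h_1\cdot z,\dots,h_j\cdot z$ lies in $\Sigma(\mathrm{span}\{h_1,\dots,h_j\})$, being the square of its square root.
- **(S4)** A positive semidefinite quadratic form with constant coefficients, evaluated at elements of $\mathcal F(M)$, lies in $\Sigma(M)$.
- **(S5)** $1-K_H^2\in\Sigma(H)$, since it is the average of $\frac12(\chi_h-\chi_{h'})^2$ over $h,h'\in H$.

We also use three known results. The objects in the first two are computable in logarithmic space.

- **(F1)** For every $\lambda>0$, every sufficiently large power $D$ of $8$ and every $m$, there is a $\lambda$-expander of $D$ permutations on $\mathbb Z_m^2$. Take a power of the Gabber–Galil graph [12, Sect. 8].
- **(F2)** For all integers $p\ge1$ and $\sigma\ge2$, there is a $(1/\sigma)$-expander on $\mathbb F_2^p$ consisting of $D$ translations, with $2\le D\le4p^2\sigma^2$. These are the small-bias sets of [4].
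- **(F3)** For all large $D$, there is a binary linear code of length $D$, dimension at least $3D/4$ and minimum distance at least $D/25$. This is the Gilbert–Varshamov bound.

We begin with a code whose distance has a certificate of polynomial size.

**Lemma 3.1** *There are an absolute constant $D_0$ and a list $H_0$ in $\mathbb F_2^s$ with the following properties. Its length $N=O(s)$ is a power of two, and it contains $e_1,\dots,e_s$. With $B=H_0\cup\{0\}$, $w=(1-K_{H_0})/2$ and $\kappa=1/1250$,*
$$w(w-\kappa)\in\Sigma(B^{(2D_0)}).\tag{4}$$

*Proof* Choose $D_0$ so that (F1) holds with $\lambda=1/50$ and (F3) gives a code $\mathcal C_0$ of length $D_0$. Let $m$ be the least power of two with $N:=m^2D_0\ge2s$. Let $\tau_1,\dots,\tau_{D_0}$ be the expander on $\mathbb Z_m^2$.

Consider the binary arrays $(x_{v,i})$ such that, for every $v$, both $(x_{v,i})_i$ and $(x_{\tau_i^{-1}v,i})_i$ belong to $\mathcal C_0$. This imposes at most $N/2$ linear conditions, so these arrays form a space of dimension at least $s$. Choose $s$ of them that form an identity matrix on some $s$ positions, and encode $z$ by the corresponding linear combination. Each position is then a linear form $h\cdot z$. Let $H_0$ list these vectors $h$. It contains the unit vectors, and $w$ is the average of the $0$–$1$ functions $x_{v,i}$.

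Put $\alpha_v=\max_ix_{v,i}$ and $\beta_v=\max_ix_{\tau_i^{-1}v,i}$, with averages $\bar\alpha$ and $\bar\beta$. The distance of $\mathcal C_0$ gives $\alpha_v\le(25/D_0)\sum_ix_{v,i}$, and likewise for $\beta_v$. By (S3) and averaging,
$$w,\quad\bar\alpha,\quad25w-\bar\alpha,\quad25w-\bar\beta\ \in\ \Sigma(B^{(D_0)}).$$

With $M=B^{(2D_0)}$, we claim that
$$w\le_M\langle\alpha,A\beta\rangle\le_M\bar\alpha\bar\beta+\frac{\bar\alpha+\bar\beta}{100}\le_M625w^2+\frac w2.$$
The first step follows from $x_{v,i}\le\alpha_v\beta_{\tau_iv}$ and (S3). The second follows from $\|A-J\|\le1/50$ and (S4), because $\|\alpha\|^2=\bar\alpha$ and $\|\beta\|^2=\bar\beta$. The third follows from (S1) and
$$625w^2-\bar\alpha\bar\beta=25w(25w-\bar\alpha)+\bar\alpha(25w-\bar\beta).$$
Rearranging gives (4). □

From now on $N$, $B$ and $w$ are fixed. Since $w$ is an average of $N$ parities that include $z_1,\dots,z_s$,
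$$w,\quad1-w,\quad Nw-z_b\ \in\ \Sigma(B).\tag{5}$$
Call a pair $(H,M)$ *$\lambda$-certified* if $M\supseteq H\cup B$ and
$$wK_H^2\le_M\lambda^2w.$$

The next lemma lowers $\lambda$ by a walk of length $k$. Its purpose is to make the certificate grow with $k$ no faster than the list itself. A permutation of $V^r$ is *coordinatewise* if it applies some permutation of $V$ to each coordinate.

**Lemma 3.2** *Let $H=(h_v)_{v\in V}$, and let $(H,M)$ be $\lambda$-certified. Suppose $V^r$ has a $\lambda$-expander of $D\ge2$ coordinatewise permutations, and suppose*
$$\theta:=6\lambda^{2r/(r+1)}\le1.$$
*Then for each $k>r$ there is a $\theta^{(k-r)/2}$-certified pair $(H',M')$ with*
$$|H'|=|V|^rD^k,\qquad|M'|\le2|H'|\,|M|^{r+2},\qquad M'\supseteq H'+B^{(3)}.$$

*Proof* Index the coordinates of $v\in V^r$ by the integers modulo $r$. Let $A$ be the averaging operator of the expander, and let $E=A-J$. Let $\Pi_j$ be the diagonal operator whose entry at $v$ is the function $\chi_{h_{v_j}}$. Then $\|\Pi_ju\|^2=\|u\|^2$ identically in $z$. Define
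$$u_0=\mathbf 1,\qquad u_{j+1}=A\Pi_ju_j,\qquad a_j=\langle\mathbf 1,u_j\rangle,\qquad U_j=\|u_j\|^2.$$

Each entry of $u_j$ is an average of $D^j$ characters. Let $G_j$ list the indices of all $|V|^rD^j$ of them, so that $a_j=K_{G_j}$. Put
$$H'=G_k,\qquad G=\bigcup_{j=0}^kG_j,\qquad\widetilde M=G+M^{(r+1)},\qquad M'=\widetilde M+M.$$
The size bounds hold because $|G|\le2|H'|$. The required inclusions hold because $0\in G$ and $0\in B\subseteq M$.

We first show that
$$\langle\mathbf 1,\Pi_jE\Pi_{j-1}\cdots E\Pi_{j-\ell}\mathbf 1\rangle=0\qquad(1\le\ell\le r-1).\tag{6}$$
Replace each $E$ by the operator of an arbitrary coordinatewise permutation. The expression becomes the average over $v$ of a product of $\ell+1$ characters. They depend on different coordinates of $v$, each through a permutation of $V$. The average is therefore $K_H^{\ell+1}$, whichever permutations were chosen. Both $A$ and $J$ are averages of such operators, so (6) follows by multilinearity.

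Now $u_{i+1}=a_{i+1}\mathbf 1+E\Pi_iu_i$, and the two terms are orthogonal. For $j\ge r$, substitute this relation $r$ times into $a_{j+1}=\langle\mathbf 1,\Pi_ju_j\rangle$. By (6),
$$a_{j+1}=K_Ha_j+R_j,\qquad R_j=\langle\mathbf 1,\Pi_jE\Pi_{j-1}\cdots E\Pi_{j-r}u_{j-r}\rangle.$$
The entries of all partial products here lie in $\mathcal F(\widetilde M)$. We apply (S4) one factor at a time, using $\|E\|\le\lambda$ and $\|A\|\le1$, and obtain
$$R_j^2\le_{\widetilde M}\lambda^{2r}U_{j-r},\qquad U_{i+1}\le_{\widetilde M}U_i,\qquad a_k^2\le_{\widetilde M}U_k$$
for $r\le j<k$ and $0\le i<k$. In the same way,
$$U_{j+1}=a_{j+1}^2+\|E\Pi_ju_j\|^2\le_{\widetilde M}2K_H^2a_j^2+2\lambda^{2r}U_{j-r}+\lambda^2U_j.$$

Multiply the last relation by $w\in\Sigma(M)$. The hypothesis, multiplied by $a_j^2\in\Sigma(G)$, gives $wK_H^2a_j^2\le_{M'}\lambda^2wa_j^2$. Also $a_j^2\le_GU_j$ by (S4). Hence
$$wU_{j+1}\le_{M'}3\lambda^2wU_j+2\lambda^{2r}wU_{j-r}.\tag{7}$$

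We deduce that $wU_j\le_{M'}\theta^{j-r}w$ for $0\le j\le k$. For $j\le r$ this holds because $U_j\le_{\widetilde M}U_0=1$ and $\theta\le1$. The induction step follows from (7), since
$$\frac{3\lambda^2}\theta+\frac{2\lambda^{2r}}{\theta^{r+1}}=\frac{\lambda^{2/(r+1)}}2+\frac2{6^{r+1}}\le1.$$
Finally, $wK_{H'}^2=wa_k^2\le_{M'}wU_k\le_{M'}\theta^{k-r}w$. □

Applying the lemma twice gives the result of this section.

**Theorem 3.1** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For all integers $s,q\ge2$, there are a list $H$ and a set $M$ in $\mathbb F_2^s$, both of size at most $Cs^Cq^{1+\delta}$, such that*
$$z_bK_H^2\le_M\frac1q\,(1-K_H^2)\qquad(b=1,\dots,s).\tag{8}$$
*The set $M$ contains $0$, the unit vectors, and every $h+u$ where $h\in H$ and $u$ has at most three nonzero coordinates. Both $H$ and $M$ are computable in NC from $s$ and $q$ written in unary.*

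*Proof* We lower the certified bound in three stages.

First, let $\rho=1-\kappa$, and fix an even $\nu$ with $\rho^\nu\le1/24$. Append $N$ zero vectors to $H_0$, and let $H_1$ list all sums of $\nu$ entries of the result. Then $K_{H_1}=(1-w)^\nu$, and
$$w(\rho^{2\nu}-K_{H_1}^2)=w(w-\kappa)\sum_{i=0}^{2\nu-1}\rho^i(1-w)^{2\nu-1-i}.$$
By (4), (5) and (S1), the pair $(H_1,B^{(2D_0+2\nu)})$ is $(1/24)$-certified. The length $(2N)^\nu$ of $H_1$ is a square and a power of two.

Second, let $\sigma\ge s$ be an integer. Apply Lemma 3.2 with $r=1$, $\lambda=1/24$, the expander (F1) and $k=1+\lceil\log_2\sigma\rceil$. Here $\theta=1/4$. We obtain a $(1/\sigma)$-certified pair $(H_2,M_2)$. Both sizes are at most $\sigma^{C_0}$ for an absolute constant $C_0$, and $|H_2|=2^p$ for some $p\le C_0\log_2\sigma$.

Third, fix an integer $r>1/\delta$, and index $H_2$ by $V=\mathbb F_2^p$. Translations of $V^r$ are coordinatewise. So (F2) allows us to apply Lemma 3.2 with $\lambda=1/\sigma$ and
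$$D\le4(rC_0\log_2\sigma)^2\sigma^2,\qquad\theta=6\sigma^{-2r/(r+1)}.$$
Since $r(1+\delta)>r+1$, there is an integer $\sigma_0$, depending only on $\delta$, such that $\theta\le1/2$ and $D\le\theta^{-(1+\delta)}$ whenever $\sigma\ge\sigma_0$. Take $\sigma=\max\{s,\sigma_0\}$.

Let $\eta=1/(2Nq)$, and take the least $k>r$ with $\theta^{k-r}\le\eta$. Then
$$D^k\le D^{r+1}\theta^{-(1+\delta)(k-r-1)}\le D^{r+1}(2Nq)^{1+\delta}.$$
The resulting pair $(H,M)$ thus has the stated sizes and inclusions, and $wK_H^2\le_M\eta w$.

It remains to derive (8). By (5) and (S5), $(1-w)(1-K_H^2)\in\Sigma(M)$. Therefore
$$w=wK_H^2+w(1-K_H^2)\le_M\tfrac12w+(1-K_H^2),$$
that is, $w\le_M2(1-K_H^2)$. Using (5) again,
$$z_bK_H^2\le_MNwK_H^2\le_MN\eta w\le_M\frac1q\,(1-K_H^2).$$

The list $H_0$ is found by linear algebra over $\mathbb F_2$. Every later list has polynomial length. Each of its entries is a sum of $O(\log(sq))$ earlier entries, located by $O(\log(sq))$ applications of explicit permutations. All entries can be computed at the same time, so the construction is in NC. □

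## 4 Sequential behavior of the underlying paths

In this section, we encode a computation in a centered instance and derive the lower bounds.

A *program* of width $s\ge2$ and length $t$ is a sequence of $t$ instructions
$$x_a\leftarrow\mathrm{NAND}(x_b,x_c),\qquad a,b,c\in\{1,\dots,s\},$$
where the indices need not be distinct. Instruction $i$ defines a map $g_i$ of $\mathbb F_2^s$. An input $x^0$ produces the states $x^i=g_i(x^{i-1})$, and the *output* is the bit $x^t_1$.

Put $q=40t$. By adding unused bits, we arrange that $2^s\ge q$. Take $H$ and $M$ from Theorem 3.1, and write $K=K_H$.

The variables of the SDP are a scalar $\xi$ and numbers $y_i(h)$, for $0\le i\le t$ and nonzero $h\in M+M$. We set $y_i(0)=\xi$. We also regard $y_i$ as the linear functional on $\mathcal F(M+M)$ with $y_i[\chi_h]=y_i(h)$. The constraints are

$$y_0(h)=\xi\,\chi_h(x^0)\qquad(h\in H+H),\tag{9}$$
$$y_i(h)=y_{i-1}[\chi_h\circ g_i]\qquad(h\in H+H,\ 1\le i\le t),\tag{10}$$
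$$y_t(e_1)=\xi.\tag{11}$$

To see that (10) is defined, let instruction $i$ have indices $a,b,c$. If $h_a=0$, then $\chi_h\circ g_i=\chi_h$. Otherwise,
$$\chi_h\circ g_i=-\tfrac12\chi_{h+e_a}\,(1+\chi_{e_b}+\chi_{e_c}-\chi_{e_b+e_c}).\tag{12}$$
In both cases the function belongs to $\mathcal F(M+M)$.

Let $X_i$ be the matrix indexed by $M$ with unit diagonal and off-diagonal entries $y_i(h+h')$. With $n_0=(t+1)|M|$ and $n=10n_0$, set
$$X=\mathrm{Diag}\bigl(X_0,\dots,X_t,\ (1-\xi)I_{9n_0}\bigr).\tag{13}$$
The matrix $X-I$ is linear in the variables, and (9)–(11) are homogeneous. Hence these matrices $X$ form an affine space $I+\mathcal L$, on which
$$\mathrm{Tr}(X)=n(1-0.9\,\xi).\tag{14}$$

The following estimate shows that the total error stays bounded over all $t$ steps.

**Lemma 4.1** *If (9) and (10) hold and $X\succeq0$, then for all $i$ and $b$,*
$$1-(-1)^{x^i_b}\,y_i(e_b)\le\tfrac73(1-\xi).$$

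*Proof* The last block of (13) gives $\xi\le1$. Let $\mathbb E$ denote the uniform average over $\mathbb F_2^s$, and define
$$\Lambda_i[f]=y_i[f]+(1-\xi)\,\mathbb Ef.$$
Then $\Lambda_i[1]=1$, and $\Lambda_i[\chi_h]=y_i(h)$ for $h\ne0$. Consequently
$$\Lambda_i\Bigl[\Bigl(\sum_{h\in M}c_h\chi_h\Bigr)^2\Bigr]=c^TX_ic\ge0.$$
So $f\le_Mg$ implies $\Lambda_i[f]\le\Lambda_i[g]$.

We compare $\Lambda_i$ with the true state $x^i$. Let $\zeta_{i,b}(x)$ be $1$ if $x_b\ne x^i_b$ and $0$ otherwise, and put
$$\varphi_i(x)=K(x+x^i)^2,\qquad\epsilon_i=1-\Lambda_i[\varphi_i].$$
By (S2), we may translate (8) by $x^i$. This gives
$$\Lambda_i[\zeta_{i,b}\varphi_i]\le\epsilon_i/q.\tag{15}$$

Relation (8) also shows that $K(z)^2\le1/q$ for $z\ne0$. Hence
$$\omega:=\mathbb EK^2\le2^{-s}+1/q\le2/q.$$
Since $\varphi_0\in\mathcal F(H+H)$ and $\varphi_0(x^0)=1$, constraint (9) gives
$$\epsilon_0=(1-\xi)(1-\omega)\le1-\xi.$$

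Now consider instruction $i$, with indices $a,b,c$. Let $\zeta$ be the sum of $\zeta_{i-1,a}$, $\zeta_{i-1,b}$ and $\zeta_{i-1,c}$, and let $\iota$ be their maximum. If $\iota(x)=0$, then $g_i(x)+x^i=x+x^{i-1}$. Therefore
$$\varphi_i\circ g_i-\varphi_{i-1}+\zeta\varphi_{i-1}=\iota\,(\varphi_i\circ g_i)+(\zeta-\iota)\,\varphi_{i-1}.$$
The two terms on the right are the squares of
$$\iota(x)\,K(g_i(x)+x^i)\qquad\text{and}\qquad\sqrt{\zeta(x)-\iota(x)}\;K(x+x^{i-1}).$$
Both functions lie in $\mathcal F(H+\mathrm{span}\{e_a,e_b,e_c\})\subseteq\mathcal F(M)$. Applying $\Lambda_{i-1}$ and using (15), we get
$$\Lambda_{i-1}[\varphi_i\circ g_i]\ge1-(1+3/q)\,\epsilon_{i-1}.$$

By (10), $y_i[\varphi_i]=y_{i-1}[\varphi_i\circ g_i]$. Every point has at most two preimages under $g_i$, so $\mathbb E(\varphi_i\circ g_i)\le2\omega$. Thus
$$\begin{aligned}\Lambda_i[\varphi_i]&=\Lambda_{i-1}[\varphi_i\circ g_i]+(1-\xi)\bigl(\omega-\mathbb E(\varphi_i\circ g_i)\bigr)\\&\ge\Lambda_{i-1}[\varphi_i\circ g_i]-2(1-\xi)/q.\end{aligned}$$
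Combining the last two estimates,
$$\epsilon_i\le(1+3/q)\,\epsilon_{i-1}+2(1-\xi)/q.$$
By induction, $\epsilon_i\le(1+5/q)^i(1-\xi)$.

Finally, $(1-\zeta_{i,b})(1-\varphi_i)\in\Sigma(M)$ by (S1)–(S3) and (S5). Hence $\Lambda_i[\zeta_{i,b}(1-\varphi_i)]\le\epsilon_i$. Adding (15), we obtain
$$\Lambda_i[\zeta_{i,b}]\le(1+1/q)\,\epsilon_i\le e^{6t/q}(1-\xi)\le\tfrac76(1-\xi),$$
because $e^{0.15}<7/6$. The left side equals $\frac12\bigl(1-(-1)^{x^i_b}y_i(e_b)\bigr)$. □

The states $x^1,\dots,x^t$ occur only in this proof. They are not needed to write down the SDP.

**Theorem 4.1** *For every $\delta\in(0,1)$ there are a constant $C$ and an NC algorithm with the following property. Given a program of width $s$ and length $t$, together with its input, the algorithm produces a centered instance of order*
$$n\le Cs^Ct^{2+\delta}.$$
*If the output of the program is $0$, then $\mathrm{OPT}=0.1\,n$. If it is $1$, then $\mathrm{OPT}\ge0.64\,n$.*

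*Proof* Use the construction above, applying Theorem 3.1 with $\delta/2$. The unused bits multiply $s$ by $O(\log(2t))$, and the remaining factor $t^{\delta/2}$ absorbs this. The bound on $n$ follows.

In terms of the entries of $X-I$, the space $\mathcal L$ is defined by equations of three kinds: an entry vanishes, two entries are equal, or one of (9)–(11) holds. By (12), each can be written with an integer matrix in $S^n$ whose entries have absolute value at most $4$. These matrices can be listed in NC. To obtain an independent family, keep each matrix that raises the rank of those before it. The ranks are computed in parallel.

Every feasible $X$ has $\xi\le1$, so $\mathrm{OPT}\ge0.1n$ by (14).

Suppose the output is $0$. Take $\xi=1$ and $y_i(h)=\chi_h(x^i)$. Then (9)–(11) hold, and $X_i$ is the outer product of $(\chi_h(x^i))_{h\in M}$ with itself. Hence $\mathrm{OPT}=0.1n$.

Suppose the output is $1$. For every feasible $X$, Lemma 4.1 and (11) give $1+\xi\le\frac73(1-\xi)$. Thus $\xi\le0.4$, and (14) gives $\mathrm{OPT}\ge0.64n$. □

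**Theorem 4.2** *The separation problem is P-complete under NC reductions. Consequently, each of the three tasks in Lemma 2.2 is P-hard.*

*Proof* The problem is solved in polynomial time by Proposition 2.1 and Lemma 2.2. The circuit value problem is P-complete [17]. A topologically ordered circuit, rewritten with NAND gates, is a program with one bit for each input and each gate. Theorem 4.1 maps it to a centered instance of polynomial order. □

For the exponent, we apply the same reduction to long computations with little memory.

**Theorem 4.3** *Let $0<\alpha\le1$. Suppose the separation problem is solved by circuits of size $n^{O(1)}$ and depth $O(n^\alpha)$, which may be randomized with error probability at most $1/3$. Let $F_k:\{0,1\}^k\to\{0,1\}^k$ be any maps with circuits of size $k^{O(1)}$. Then, for every $\delta\in(0,1)$, the iterates $F_k^T$ have deterministic circuits of size $(kT)^{O(1)}$ and depth*
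$$k^{O(1)}\,T^{2\alpha+\delta}.$$
*In particular, Assumption 2.1 implies $\alpha\ge1/2$.*

*Proof* We first remove the randomness, as in [1]. An instance of order $n$ has $n^{O(1)}$ bits. The majority of polynomially many independent copies errs with probability smaller than the reciprocal of the number of instances. Some fixed choice of the random bits is then correct for all instances. This adds only polylogarithmic depth.

Each bit of $F_k^T$ is the output of a program of width $k^{O(1)}$ and length $k^{O(1)}T$. The program evaluates the circuit for $F_k$, copies the result over the input, and repeats this $T$ times. It then copies the desired bit to position $1$. Copying a bit takes two NAND instructions.

Theorem 4.1 turns this program and its input into an instance of order $n\le k^{O(1)}T^{2+\delta}$, in depth $\log^{O(1)}(kT)$. The assumed circuit decides that instance in depth $k^{O(1)}T^{2\alpha+\delta}$. We treat all $k$ bits in parallel.

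If $\alpha<1/2$, any $\delta<1-2\alpha$ contradicts Assumption 2.1. □

Say that a method has *parallel iterations* if its initialization, each of its iterations and its output step are computed by circuits of size $n^{O(1)}$ and depth $\log^{O(1)}n$, possibly with random bits. The method of Proposition 2.1 is an example. One such iteration may inspect all the data and all earlier iterates. It may also solve polynomially many linear systems side by side, with arbitrary scalings and right-hand sides.

**Corollary 4.1** *Suppose Assumption 2.1 holds, and let $\alpha<1/2$. No method with parallel iterations can perform any of the following tasks in $O(n^\alpha)$ iterations, with probability at least $2/3$ on every centered instance:*

(a) *halve the duality gap;*

(b) *find $\mathrm{Tr}(X(1/2))$ within $n/100$, on an off-central path of its own choice;*

(c) *find the optimal value within $n/4$.*

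*Proof* Compose the circuits of the iterations and apply Lemma 2.2. This solves the separation problem in polynomial size and in depth $O(n^{\alpha'})$ for some $\alpha'\in(0,1/2)$, contrary to Theorem 4.3. □

*Remark 4.1* The paths of these instances display the entire computation. Suppose the output is $0$, and let $\mu\le1/4$ on any off-central path. Lemma 2.1 and (14) give $1-\xi\le5/18$, so the bound in Lemma 4.1 is less than $1$. The entry $y_i(e_b)$ of $X(\mu)$ then has the sign $(-1)^{x^i_b}$, for every step $i$ and every bit $b$.

## 5 Conclusions

We have shown that the part of an underlying path between $\mu=1$ and $\mu=1/2$ can carry out almost $\sqrt n$ steps of an arbitrary computation with little memory. This holds for the central path and for all off-central paths at once. Halving the gap is P-hard. Under Assumption 2.1, the short-step method already has the best exponent among methods with parallel iterations.

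The exponent has a simple origin. A block of order about $q$ lets errors grow by a factor $1+O(1/q)$ per step. A computation of length $t$ therefore uses $t$ blocks of order about $t$. By Proposition 2.1, an encoding with a smaller exponent than $2$ would itself refute Assumption 2.1.

Two questions remain. Our certificates use semidefinite constraints to express the spectral bound for an expander, and we do not know whether linear programs admit a comparable encoding. We also do not know whether the full product $\sqrt n\log(1/\epsilon)$ is necessary when $\log(1/\epsilon)$ grows as a power of $n$.
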